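# The Most-Probable-Class Problem for Databases with Missing Values is NP^PP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi and Toumani interpret a database with missing values, together with a missingness graph, as a block-independent probabilistic database. Its possible worlds are grouped into classes that agree as bags. They show that deciding whether some class reaches a given probability is in $\mathsf{NP^{PP}}$, and leave the lower bound open. We prove that this problem is $\mathsf{NP^{PP}}$-complete, and that computing a most-probable class is $\mathsf{FP^{NP^{PP}}}$-complete. With the probability tables as part of the input, both results hold for one binary relation whose values are missing completely at random and whose worlds are equally likely. With one partially observed attribute, both problems are tractable. We also treat most-compliant classes, for convex-separable distances with efficiently comparable marginal costs. They can be enumerated with linear delay after polynomial preprocessing and, through recent results on matroid intersection, their four counting problems have randomized approximation schemes.

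## 1 Introduction

A relational database (DB) often has missing values (MVs), written $\mathsf{na}$. Bertossi and Toumani [3] give such a DB a semantics by means of a *missingness graph* (MG), a Bayesian network that describes both the data and the way values get lost [16]. Each observed tuple is replaced by the block of its completions, weighted by their conditional probabilities. This produces a block-independent probabilistic DB (BID).

Worlds of the BID that are equal as bags are merged into *classes*. Queries are then answered on a *most-probable* (MP) class, or on a *most-compliant* (MC) class, whose tuple frequencies are closest to those predicted by the MG.

**Example 1.** Let $R(A,B)$ be uniformly distributed on $\{0,1\}^2$, with values missing completely at random. We observe $(0,\mathsf{na})$, $(1,\mathsf{na})$, $(\mathsf{na},0)$ and $(\mathsf{na},1)$. There are 16 worlds, all equally likely. Two of them contain every tuple of $\{0,1\}^2$ once, and they form the only MP-class, with probability $1/8$. Each of the other 14 worlds is alone in its class. ∎

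How hard is it to find such a class? In [3, Sec. 8], the decision problem is placed in $\mathsf{NP^{PP}}$ and the search problem in $\mathsf{FP^{NP^{PP}}}$, without lower bounds. Hardness is proved there for a variant whose input also constrains the multiplicities of tuples. The constraints force a class to encode a truth assignment. Without them, the maximum may be attained by a class that encodes nothing.

Our contributions are the following.

1. We show that both upper bounds are tight, with no multiplicity constraints. When the probability tables of the MG are part of the input, this holds already for instances like that in Example 1: one binary relation, values missing completely at random, and equally likely worlds.

2. On the same instances, we show that it is NP-hard to approximate the largest class probability within $2^{n^{1-\delta}}$, for $n$ blocks and any fixed $\delta\in(0,1)$. With one partially observed attribute, the exact problems are tractable.

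3. We strengthen the results on MC-classes in [3, Sec. 7], for convex-separable distances whose marginal costs can be compared in polynomial time. After polynomial preprocessing, the enumeration delay drops from $O(mn)$ min-cost flow computations, for $m$ distinct tuples, to linear time. Using [6, 17, 18], we also obtain approximation schemes for the four counting problems shown there to be #P-complete.

Section 2 fixes the terminology. Sections 3 and 4 present the results on MP- and MC-classes. Section 5 relates them to earlier work, and Section 6 closes with open questions. The proofs are in the Appendices.

## 2 Background and Preliminaries

**BIDs and Classes.** A BID $D^p$ has blocks $B_1,\dots,B_n$. Each block is a set of tuples with rational probabilities that sum to $1$, and tuples of probability $0$ are discarded. The *support* $T=\langle t_1,\dots,t_m\rangle$ lists the distinct tuples, and $\|D^p\|:=\sum_i|B_i|$.

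A *world* selects one tuple from each block, independently. Its *class-vector* $\mathbf k$ records how often each $t_j$ is selected. The worlds with vector $\mathbf k$ form the class $C_{\mathbf k}$, and $P^{\mathcal C}(C_{\mathbf k})$ is their total probability. If $p_i(t)$ is the probability of $t$ in $B_i$, then $P^{\mathcal C}(C_{\mathbf k})$ is the coefficient of $\prod_j z_{t_j}^{k_j}$ in
$$\prod_{i=1}^n\ \sum_{t\in B_i}p_i(t)\,z_t. \tag{1}$$
We write $\mu(D^p)$ for the largest class probability.

**Observed DBs.** For each partially observed attribute $A$, an MG $\mathcal M$ has a true value $A^m$, an indicator $\mathbb I^A$ and an observed value $A^\star$. The last one is $\mathsf{na}$ if $\mathbb I^A=1$, and $A^m$ otherwise. In the BID of an observed DB $D^\star$, the block of an observed tuple is the distribution of the true tuple given that observation. Values are *missing completely at random* (MCAR) if the indicators are independent of the true values.

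As in [3], domains may grow polynomially with the data, so the tables of $\mathcal M$ are part of the input. The assumption in [3] that $D^\star$ complies with $\mathcal M$ is informal. We require only that every observed tuple have positive probability.

**Complexity.** A search problem is *hard under metric reductions* for a function class if every function in the class can be computed in polynomial time from its input and an arbitrary solution of one instance. An *FPRAS* approximates a number within a factor $1\pm\eta$, with probability at least $3/4$, in time polynomial in the input size and $1/\eta$.

## 3 Computing Most-Probable Classes

The lower bounds hold for very simple observed DBs.

**Definition 2.** An observed DB with its MG is *flat* if:

- the schema is a single relation $R(A,B)$, and each observed tuple has exactly one $\mathsf{na}$;
- $\mathbb I^A$ and $\mathbb I^B$ are fair coins, independent of each other and of the true values;
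- the edge $A^m\to B^m$ makes $(A^m,B^m)$ uniform on a set $\Omega$ of pairs, given in the input. ∎

Example 1 is flat. All worlds of a flat instance are equally likely, so an MP-class is just a class with the most worlds.

**Theorem 3.** (MP-related problems) Statements (a)–(c) hold for arbitrary BIDs, and for each of the following families:

- **(F1)** BIDs whose blocks have two tuples, with probabilities $(\frac12,\frac12)$ or $(\frac23,\frac13)$.
- **(F2)** BIDs whose blocks are uniform and have at most three tuples.
- **(F3)** BIDs of flat instances.

(a) **MPC[D]:** Given a rational $\theta$, decide whether $\mu(D^p)\ge\theta$. This problem is $\mathsf{NP^{PP}}$-complete under polynomial-time many-one reductions.

(b) **MPC[O]:** Compute the vector of an MP-class. This problem is $\mathsf{FP^{NP^{PP}}}$-complete under metric reductions.

(c) For every fixed $\delta\in(0,1)$, approximating $\mu(D^p)$ within a factor $2^{n^{1-\delta}}$ is NP-hard.

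(d) In contrast, for a relation with at most one partially observed attribute, and any MG, **MPC[D]** and **MPC[O]** can be solved in time polynomial in the size of the BID. ∎

Parts (a), (b) and (d) locate the boundary of tractability between one and two partially observed attributes.

The reduction gives almost every block a heavily favoured tuple, and leaves $r$ blocks as fair coins. Only the $2^r$ classes obtained by setting the coins can then be most probable, which replaces the multiplicity constraints. Their probabilities are proportional to polynomials in a small parameter. The difficulty is that the hard-to-compute coefficient has high degree, so any dependence of the lower coefficients on the coins would override it.

We use parity gadgets to make all lower coefficients exactly independent of the coins. The coin-independent part must also be computed, since it enters the threshold $\theta$. For this, every gadget that enforces a long-range consistency condition is attached to the whole construction in a uniform way. What remains has bounded width. Appendix A contains the proof.

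## 4 Computing Most-Compliant Classes

A *convex-separable* distance has the form $d(C_{\mathbf k})=\sum_j d_j(k_j)$, where the *marginal costs* $\delta_j(h):=d_j(h)-d_j(h-1)$ are finite and non-decreasing in $h\in\{1,\dots,n\}$. The MC-classes minimize $d$, and their members are the *MC-worlds*. Examples are the KL-divergence, the $\chi^2$-statistic and the total variation distance.

**Theorem 4.** (MC-related problems) Let $d$ be convex-separable, strictly or not, with marginal costs that can be compared in polynomial time.

(a) **MCC-Enum:** After polynomial-time preprocessing, the vectors of the MC-classes can be listed without repetition, with delay $O(\|D^p\|)$ on a word RAM, and in polynomial space.

(b) Each of the following problems has an FPRAS: counting the MC-classes (**#MCC**), the MC-worlds (**#MCW**), the worlds of a given class (**#Class**), and the worlds of an MC-class (**#MCClass**). ∎

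Both parts rest on a description of all MC-worlds that no longer mentions the distance. One deletes some tuples from the blocks, and confines each multiplicity to an interval. Part (a) then needs only graph searches. Part (b) follows from that description and the approximation schemes of [6, 17, 18]. The proof is in Appendix B.

## 5 Related Work

The model and the computational problems are due to Bertossi and Toumani [3]; see also the earlier version with Buron [4]. The upper bounds in Theorem 3(a) and (b) are theirs. Their constrained hardness result adapts Valiant's reduction to the permanent [21], which we do not use. The last step of our Lemma 11 resembles their use of supplementary blocks.

$\mathsf{NP^{PP}}$-completeness is familiar from probabilistic planning [15] and from MAP inference in Bayesian networks [19]. In those problems, the input designates the variables to be maximized and those to be summed out. An instance of **MPC[D]** offers no such choice.

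Our parity gadgets are weighted versions of those of Cai, Fürer and Immerman [5]. Curticapean used such gadgets to cancel all but one term of a subgraph count [8], and used differences of matching counts to simulate signs [7]. We borrow these ideas. The additional work is to achieve the cancellation inside one unconstrained maximization, with a remainder that can be computed. The passage to Theorem 3(b) follows Krentel [14] and Torán [20].

The class-vector of a random world has a *Poisson multinomial distribution* [9]. Theorem 3 therefore also classifies the problem of finding a mode of such a distribution, or a largest coefficient of a product of non-negative linear forms. Exponential-factor approximations for related coefficient problems appear in [2]. Part (d) is the classical computation of a multinomial mode [11].

For Theorem 4 we use node potentials from network flow theory [1] and enumeration by binary partition, as in [12]. The approximation schemes for common bases are due to OpenAI [17, 18] and to Chen and Liu [6], in recent preprints. Only Theorem 4(b) depends on them. The case of **#Class** also follows from the FPRAS for the permanent [13].

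## 6 Conclusions

We have determined the complexity of finding an MP-class. It is as high as the known upper bounds allow, even for a binary relation under MCAR. For convex-separable distances with efficiently comparable marginal costs, MC-classes can instead be listed with linear delay and counted approximately.

Two questions remain. We do not know whether Theorem 3(a) holds when every block is a fair choice between two tuples. We also leave open the best approximation factor for $\mu(D^p)$ that is achievable in polynomial time.

## A Appendix: Proof of Theorem 3

### A.1 Networks and Their Classes

**Definition 5.** A *network* is a loopless directed graph with positive rational arc weights $\omega(a)$, together with $r$ pairwise disjoint pairs of nodes $\{w_i^{+1},w_i^{-1}\}$, called *coins*. It is *dyadic* if each weight is $2^{-h_a}$ for an integer $h_a\ge1$.

The BID of a network has one tuple per node. Each arc $a$ gives a block containing its tail, with probability $1/(1+\omega(a))$, and its head, with probability $\omega(a)/(1+\omega(a))$. Each coin gives a uniform block on its two nodes. ∎

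For $\sigma\in\{\pm1\}^r$, let $W_\sigma$ be the world that selects all tails and the nodes $w_i^{-\sigma_i}$. Let $C_\sigma$ be its class. Since the coins are disjoint, $\sigma$ can be read off the vector of $C_\sigma$.

Given $\sigma$, add to the network the *coin arcs* $w_i^{-\sigma_i}\to w_i^{\sigma_i}$, of weight $1$. A set of arcs is *balanced* if, within it, every node has equal in- and out-degree. Define
$$Z_\sigma:=\sum_{F\text{ balanced}}\ \prod_{a\in F}\omega(a),\qquad \Pi:=2^{-r}\prod_{a}(1+\omega(a))^{-1},$$
where the product in $\Pi$ is over the original arcs.

**Lemma 6.** $P^{\mathcal C}(C_\sigma)=\Pi Z_\sigma\ge\Pi$. If the original weights sum to at most $1/2$, every class not of the form $C_\sigma$ has probability less than $\Pi$.

**Proof:** A world is determined by the set $F$ of blocks in which it differs from $W_\sigma$, and has probability $\Pi\prod_{a\in F}\omega(a)$. Each block in $F$ moves one occurrence from the tail of its arc to the head. So the world is in $C_\sigma$ iff $F$ is balanced. The empty set gives $Z_\sigma\ge1$.

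Now consider any other class. In each of its worlds, a non-empty set of original arcs select their heads. That set and the class determine the choices of the coins. The class therefore has probability at most
$$\Pi\Big(\prod_a(1+\omega(a))-1\Big)\le\Pi(e^{1/2}-1)<\Pi.\qquad∎$$

### A.2 From Formulas to Signed Graphs

Let $\varphi(\bar x,\bar y)$ be a 3-CNF formula with non-empty clauses, where $\bar x=(x_1,\dots,x_r)$ and $r\ge1$. By adding tautologies, we may assume that every variable of $\bar y$ occurs in a clause. Let $N(\alpha)$ be the number of assignments to $\bar y$ that satisfy $\varphi(\alpha,\bar y)$. We identify $\alpha\in\{0,1\}^r$ with $\sigma$ through $\sigma_i=(-1)^{\alpha_i}$.

**Stages.** Take new variables $u_1,\dots,u_r$. We form $q\ge2$ *stages*, each a set of partial assignments called *options*.

1. For each clause, the options are the assignments to its variables that satisfy it. They have sign $+1$.
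2. For each $i$, the options are the four assignments to $(u_i,x_i)$, with sign $(-1)^{u_ix_i}$.
3. For each $i$, the options are $u_i=0$, with sign $+1$, and $u_i=1$, with sign $\sigma_i$.

Two options *conflict* if they give different values to some variable. In particular, any two options of one stage conflict.

**The Graph.** Let $\ell$ be twice the total number of options, and let $L:=q\ell$. The graph $H$ has $q$ *hubs* in a cyclic order, with one stage between each two consecutive hubs. Each option is a path of $\ell$ edges between the two hubs of its stage, with its own inner vertices.

The first edge of a path carries the sign of its option, and the other edges have sign $+1$. We write $\mathrm{sg}(e)$ for the sign of $e$. The edge with sign $\sigma_i$ is the *switch* $e_i$, and it has no colour.

For each conflicting pair of options, we put a new colour on one still uncoloured, non-first edge of each of the two paths. The paths are long enough for this. Every remaining edge, other than the switches, gets a colour of its own. Let $\kappa$ be the number of colours.

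A *round* is a non-empty set of edges in which every vertex has degree $0$ or $2$, and no colour is repeated.

**Lemma 7.** Every round has $L$ edges and $L$ vertices, and contains a coloured edge. Moreover,
$$\sum_{\mathcal R\text{ round}}\ \prod_{e\in\mathcal R}\mathrm{sg}(e)=2^rN(\alpha).$$

**Proof:** The degree condition at inner vertices makes a round a union of whole paths. By the colours, these paths do not conflict, so there is at most one per stage. The degree condition at the hubs then forces exactly one per stage. This proves the first claim.

Conversely, any conflict-free choice of one option per stage is a round. So the rounds correspond bijectively to the assignments to $(\bar x,\bar y,\bar u)$ that satisfy $\varphi$. The sign of such a round is $\prod_i(-1)^{u_i(x_i+\alpha_i)}$. Its sum over $\bar u$ is $2^r$ if $\bar x=\alpha$, and $0$ otherwise. ∎

### A.3 From Signed Graphs to Networks

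Let $\Gamma=\{\pm1\}^2$, with characters $\chi_0(g)=1$, $\chi_1(g)=g_1$, $\chi_2(g)=g_2$ and $\chi_3(g)=g_1g_2$. For each edge $e$ of $H$ and each $g\in\Gamma$, take a variable $\xi_{e,g}$, and put
$$X_{e,j}:=\sum_{g\in\Gamma}\chi_j(g)\,\xi_{e,g}\qquad(j=0,1,2,3).$$
Number the two ends of each edge by $1$ and $2$, and let $j(e,v)$ be the number of the end $v$ of $e$. For vertices $v$ and colours $c$, define
$$U:=\sum_eX_{e,0},\qquad U_v:=\sum_{e\ni v}X_{e,0},\qquad V_v:=\sum_{e\ni v}X_{e,j(e,v)},\qquad V_c:=\sum_{e\text{ of colour }c}\mathrm{sg}(e)X_{e,3}.$$

**The Network.** It depends on a parameter $\varepsilon>0$, to be fixed later. There is a *ground* node $o$. For each pair $(e,g)$ there is a node called a *slot*, with a single outgoing arc, which goes to $o$ and has weight $\varepsilon$.

Consider a linear form $\sum b_{e,g}\xi_{e,g}$ with coefficients in $\{0,1,2\}$. An *emitter* for this form is a new node with an arc of weight $\varepsilon$ from $o$, and an arc of weight $b_{e,g}\varepsilon$ to each slot with $b_{e,g}>0$. We add these emitters:

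- for each vertex $v$ of $H$, one for $U_v+V_v$ and one for $U_v-V_v$;
- for each colour $c$, one for $U+V_c$;
- for each $i$, emitters $w_i^{\pm1}$ for $X_{e_i,0}\pm X_{e_i,3}$, which form the $i$-th coin.

The network has polynomial size and does not depend on $\sigma$.

Put $\lambda:=\varepsilon^3$. Let $\Lambda$ be the linear functional that maps square-free monomials in the $\xi$'s to $1$, and all other monomials in the $\xi$'s to $0$. It treats $\lambda$ as a scalar. With $Y_i:=X_{e_i,0}+\sigma_iX_{e_i,3}$, define
$$Q_i:=(1+\lambda X_{e_i,0})^2-\lambda^2X_{e_i,3}^2+\lambda Y_i+\tfrac12\lambda^2Y_i^2,$$
$$G_\sigma:=\prod_v\big((1+\lambda U_v)^2-\lambda^2V_v^2\big)\prod_iQ_i,$$
$$\Phi_\sigma:=G_\sigma\prod_c(1+\lambda U+\lambda V_c),\qquad \Psi_\sigma:=G_\sigma\,(1+\lambda U)^\kappa.$$

**Lemma 8.** $Z_\sigma=\Lambda(\Phi_\sigma)$.

**Proof:** Balance at $o$ follows from balance at all other nodes. A slot has one outgoing arc, so a balanced set enters it at most once. This is the condition imposed by $\Lambda$. Each slot that is entered accounts for three arcs with a factor $\varepsilon$: one leaving $o$, one entering the slot, and one returning to $o$.

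An emitter outside the coins has one incoming arc, so it serves at most one slot. If its form is $Y$, it contributes the factor $1+\lambda Y$. This gives the factors for vertices and colours.

If the $i$-th coin arc is unused, the two nodes of the coin act as ordinary emitters. They contribute $(1+\lambda X_{e_i,0})^2-\lambda^2X_{e_i,3}^2$. If it is used, then $w_i^{-\sigma_i}$ uses its arc from $o$ and serves no slot. The node $w_i^{\sigma_i}$ then serves one slot or two distinct slots, according to whether it also uses its own arc from $o$. These cases contribute $\lambda Y_i$ and the square-free part of $\frac12\lambda^2Y_i^2$. ∎

### A.4 Cancellation of the Lower-Order Terms

**Lemma 9.** The polynomial $Z^0:=\Lambda(\Psi_\sigma)$ in $\lambda$ does not depend on $\sigma$, and can be computed in polynomial time. Moreover,
$$Z_\sigma=Z^0+16^L\,2^rN(\alpha)\,\lambda^{3L}+(\text{terms of degree}>3L\text{ in }\lambda).$$

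**Proof:** Expand $\Phi_\sigma$ and $\Psi_\sigma$ into terms $\prod_{e,j}X_{e,j}^{a_{e,j}}$, regarding the $X_{e,j}$ as indeterminates. In each term, the degree in $\lambda$ equals the total degree in the $X$'s. For $j\neq0$, each $X_{e,j}$ occurs in at most one of the factors indexed by $v$, $i$ or $c$. Since different edges use different $\xi$'s, $\Lambda$ is multiplicative over edges.

**Parity at an Edge.** Fix $e$ and $g'\in\Gamma$. The substitution $\xi_{e,g}\mapsto\xi_{e,gg'}$ preserves $\Lambda$, and multiplies $X_{e,j}$ by $\chi_j(g')$. Taking $g'=(-1,1)$ and $g'=(1,-1)$ shows that $\Lambda$ vanishes on a term unless
$$a_{e,1}\equiv a_{e,2}\equiv a_{e,3}\pmod 2\quad\text{for every }e.$$
From now on we consider only such terms. Call $e$ *active* in a term if these three exponents are odd.

We also need the value of $\Lambda(X_{e,1}X_{e,2}X_{e,3})$. It is the sum of $\chi_1(g)\chi_2(g')\chi_3(g'')$ over triples of distinct elements of $\Gamma$. Each $\chi_j$ with $j\ne0$ sums to $0$ over $\Gamma$, and $\chi_1\chi_2\chi_3=1$. Inclusion–exclusion on the equalities among $g,g',g''$ thus gives
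$$\Lambda(X_{e,1}X_{e,2}X_{e,3})=2\sum_{g}\chi_1(g)\chi_2(g)\chi_3(g)=8. \tag{2}$$

**Active Edges.** The factor of a vertex $v$ has only terms of total degree $0$ or $2$ in the variables $X_{e,j(e,v)}$. So $v$ is incident with $0$ or $2$ active edges. The factor of a colour is linear, so no two active edges share a colour. Hence the set of active edges is empty or is a round.

**Terms of $\Psi_\sigma$.** Here $a_{e,3}=0$ for every coloured edge. By Lemma 7, the active set is not a round, so it is empty. Every $a_{e_i,3}$ is then even. Since $Q_i$ depends on $\sigma_i$ only through $\sigma_iX_{e_i,3}$, the value $Z^0$ is independent of $\sigma$.

**Terms of $\Phi_\sigma-\Psi_\sigma$.** Here some coloured edge has $a_{e,3}=1$, so the active set is a round $\mathcal R$. The degree of the term is at least $3L$, with equality only for $\prod_{e\in\mathcal R}X_{e,1}X_{e,2}X_{e,3}$.

To the coefficient of this monomial, each of the $L$ vertices of $\mathcal R$ contributes $-2\lambda^2$. Each edge contributes $\lambda\,\mathrm{sg}(e)$, from its colour factor or from $Q_i$. All other factors contribute $1$. By (2), and because $L$ is even, the value of the term under $\Lambda$ is
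$$(-2)^L\,8^L\lambda^{3L}\prod_{e\in\mathcal R}\mathrm{sg}(e)=16^L\lambda^{3L}\prod_{e\in\mathcal R}\mathrm{sg}(e).$$
Summing over rounds, Lemmas 7 and 8 give the stated expansion.

**Computing $Z^0$.** Fix any $\sigma$, and write $\Lambda(G_\sigma)=\sum_sf_s\lambda^s$. So $f_s$ is the sum of the coefficients of the square-free monomials of degree $s$. Let $S$ be the number of slots. The form $U$ is the sum of all the $\xi$'s. Hence, for any square-free monomial $\xi^I$ of degree $s$, we have $\Lambda(U^j\xi^I)=j!\binom{S-s}{j}$. It follows that
$$Z^0=\sum_{s,j}f_s\binom{\kappa}{j}\,j!\binom{S-s}{j}\lambda^{s+j}.$$

By the proof of Lemma 8, $\Lambda(G_\sigma)$ is the total weight of the balanced sets in the network without the colour emitters. We compute it by dynamic programming. Process the edges of $H$ stage by stage, and path by path from one hub to the next.

For an edge $e$, decide which emitter, if any, serves each of its four slots. If $e$ is a switch, decide also whether its coin arc is used. There is a constant number of choices. The only condition that links different edges is that each vertex emitter serves at most one slot.

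At any time, at most four vertices are incident with both processed and unprocessed edges: the initial hub, the two hubs of the current stage, and one inner vertex. It suffices to remember which of their eight emitters have been used. This gives at most $2^8$ states. Each holds a polynomial in $\lambda$ of degree at most $S$, with coefficients of polynomial bit-length. ∎

**Proposition 10.** From $\varphi$, one can compute in polynomial time a dyadic network whose weights sum to at most $1/2$, and positive rationals $Z^0$ and $\Delta$, such that, for all $\alpha$,
$$|Z_\sigma-Z^0-\Delta N(\alpha)|<\Delta/2.$$
Every MP-class of its BID is a class $C_\sigma$ for which $\alpha$ maximizes $N$.

**Proof:** As polynomials in $\lambda$ and the $\xi$'s, both $\Phi_\sigma$ and $\Psi_\sigma$ have non-negative coefficients. Set $\lambda$ and all the $\xi$'s to $1$. Then $X_{e,j}=0$ for $j\ne0$, so the two polynomials take the same value $\beta$, independent of $\sigma$. The product formula computes $\beta$ in polynomial time. The absolute values of the coefficients of $Z_\sigma-Z^0$ sum to at most $2\beta$.

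Let $\nu$ be the number of original arcs. Choose $\varepsilon=2^{-h}$, with $h$ the least positive integer such that $\varepsilon\le1/(4\nu)$ and $\varepsilon^3<1/(4\beta)$. Then $h$ is polynomially bounded, the network is dyadic, and its weights sum to at most $1/2$.

Evaluate $Z^0$ at $\lambda=\varepsilon^3$, and put $\Delta:=16^L2^r\lambda^{3L}$. By Lemma 9, the error is at most $2\beta\lambda^{3L+1}<\Delta/2$. In particular, $N(\alpha)<N(\alpha')$ implies $Z_\sigma<Z_{\sigma'}$. The last claim now follows from Lemma 6. ∎

### A.5 Restricting the Blocks and the Schema

**Lemma 11.** Let $D$ be the BID of a dyadic network. For each of (F1)–(F3), one can compute in polynomial time a BID $D'$ in that family and a rational $\gamma>0$ with $\mu(D')=\gamma\mu(D)$. The BID $D'$ has at most $12(r+\sum_ah_a)$ blocks. From any MP-class of $D'$, an MP-class of $D$ can be computed in polynomial time.

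**Proof:** We work with (1) up to known positive constants, which are collected in $\gamma$. An arc $u\to v$ of weight $2^{-h}$ gives the factor $2^hz_u+z_v$. Let $F$ be the product of all other factors, and let $[\,\cdot\,]$ denote the largest coefficient of a polynomial.

**Step 1: (F1).** If $h\ge2$, take a new variable $z$, and replace the factor by
$$(2z_u+z)(2^{h-1}z+z_v)=2z_uz_v+z\,(2^hz_u+z_v)+2^{h-1}z^2.$$
We have $[F\cdot(2^hz_u+z_v)]\ge2^h[F]$. The parts of degree $0$ and $2$ in $z$ give only $2[F]$ and $2^{h-1}[F]$. So the largest coefficient is unchanged, and every maximizing monomial is $z$ times an old maximizing monomial. Repeating the step turns the arc into $h$ factors of the form $2z_u+z_v$.

**Step 2: (F2).** Take new variables $z,z'$, and replace a factor $2z_u+z_v$ by
$$(z+z'+z_v)(z+z_u)(z'+z_u).$$
The coefficient of $zz'$ is $2z_u+z_v$. The coefficients of $z$ and of $z'$ are both $z_u(z_u+z_v)$. Every other monomial in $z,z'$ has as its coefficient $0$ or a single monic monomial.

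Put $M:=[F\cdot(2z_u+z_v)]$, so that $[F]\le M/2$. Since $z_u+z_v=\frac12(2z_u+z_v)+\frac12z_v$, we get $[F\cdot(z_u+z_v)]\le\frac34M$. So the largest coefficient is again unchanged, and every maximizing monomial is $zz'$ times an old one. Apply this step to all such factors.

**Step 3: (F3).** Let $D_2$ be the resulting BID, with uniform blocks $B_1,\dots,B_n$ and support $\langle t_1,\dots,t_m\rangle$. Let $n_j$ be the number of blocks that contain $t_j$. Define a flat instance by
$$\Omega:=\{(i,j): t_j\in B_i\}\ \cup\ \{(n+s,j):1\le j\le m,\ 1\le s\le n_j\}.$$
The observed DB contains $(i,\mathsf{na})$ once for each $i\le n$, and $n_j$ copies of $(\mathsf{na},j)$ for each $j$. There are at most $4n$ blocks.

The blocks of the tuples $(i,\mathsf{na})$ simulate a random world $W$ of $D_2$. Each block of a tuple $(\mathsf{na},j)$ is uniform on the $2n_j$ pairs of $\Omega$ with second component $j$. Together, these $n_j$ blocks produce any given bag with probability at most
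$$\gamma_j:=n_j!/(2n_j)^{n_j}.$$
Equality holds for bags of $n_j$ distinct such pairs.

Let $C'$ be a class of the flat instance, with $n_j+k_j$ tuples whose second component is $j$. In every world of $C'$, the simulated world $W$ has vector $\mathbf k$. Given $W$ and $C'$, the bags produced by the remaining blocks are determined. Hence
$$P^{\mathcal C}(C')\le P^{\mathcal C}(C_{\mathbf k})\prod_j\gamma_j. \tag{3}$$

Conversely, let $\mathbf k$ be a class-vector of $D_2$. Take the bag that contains, once each, all pairs $(i,j)\in\Omega$ with $i\le n$ and all pairs $(n+s,j)$ with $s\le k_j$. For each $j$, every $W\in C_{\mathbf k}$ leaves exactly $n_j$ distinct pairs of this bag to be produced. So (3) is an equality for this bag.

The largest probability is therefore multiplied by $\prod_j\gamma_j$. By (3), an MP-class $C'$ yields an MP-class $C_{\mathbf k}$ of $D_2$. The three steps give the stated bound on the number of blocks. ∎

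### A.6 MPC[D] is NP^PP-Complete (Theorem 3(a))

For arbitrary BIDs, **MPC[D]** is in $\mathsf{NP^{PP}}$ and **MPC[O]** is in $\mathsf{FP^{NP^{PP}}}$ [3, Sec. 8]. Only hardness remains.

E-MAJSAT asks whether some assignment to $\bar x$ makes a given Boolean formula true for at least half of the assignments to its other variables. It is $\mathsf{NP^{PP}}$-complete [15]. Introducing a uniquely determined variable for each gate gives a 3-CNF formula $\varphi(\bar x,\bar y)$ and an integer $K\geq 1$, such that the question becomes whether $\max_\alpha N(\alpha)\ge K$.

Apply Proposition 10 and Lemma 11, and set
$$\theta:=\gamma\,\Pi\,\big(Z^0+\Delta(K-\tfrac12)\big).$$
If $N(\alpha)\ge K$, then $Z_\sigma>Z^0+\Delta(K-\frac12)$. If $N(\alpha)\le K-1$, the opposite strict inequality holds. By Lemma 6, $\mu(D')\ge\theta$ iff the E-MAJSAT instance is positive. ∎

### A.7 MPC[O] is FP^(NP^PP)-Complete (Theorem 3(b))

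Recall that $\mathsf{GapP}$ is the class of differences of #P functions. It contains the polynomial-time integer functions, and is closed under subtraction and under polynomial-size sums and products [10].

For each $\mathcal L\in\mathsf{NP^{PP}}$ there is $g\in\mathsf{GapP}$ such that $z\in\mathcal L$ iff $g(z,\eta)=0$ for some $\eta$ of polynomial length [20]. Indeed, let $\eta$ list a computation path and the exact counts behind its PP-queries. Let $g$ be the sum of the squared errors of these counts, plus $1$ if the path is not accepting under them.

Consider a polynomial-time machine with oracle $\mathcal L$ that makes exactly $s$ queries on a given input. Write $\alpha=(b_1,\dots,b_s,\eta_1,\dots,\eta_s)$, where the $b_i$ are bits and the $\eta_i$ are padded to a common length. Let $z_i$ be the $i$-th query made after the answers $b_1,\dots,b_{i-1}$. Define the $\mathsf{GapP}$ function
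$$f(\alpha):=\sum_{i=1}^s2^{s-i}b_i-2^s\sum_{i=1}^sb_i\,g(z_i,\eta_i)^2.$$

We have $f=0$ when all $b_i$ are $0$, and $f<0$ when the second sum is non-zero. So, at a maximum of $f$, the sequence $b_1\cdots b_s$ is the lexicographically largest one whose positive answers are all correct. This is the true sequence of oracle answers, by induction on $i$.

For a suitable polynomially bounded $p$, the function $f+2^p$ is in #P. To see this, write $f=f_1-f_2$, where $f_2$ counts accepted $p$-bit strings; then $2^p-f_2$ counts the rejected ones. The parsimonious Cook–Levin construction now gives a formula $\varphi$ with $N(\alpha)=f(\alpha)+2^p$.

By Proposition 10 and Lemma 11, any MP-class of $D'$ reveals a maximizer of $f$. From it we obtain the oracle answers, and hence the output of the machine. ∎

### A.8 Hardness of Approximation (Theorem 3(c))

We reduce from MAX-CUT on a simple graph with edge set $E\neq\emptyset$ and target $K\le|E|$. Take a coin $\{v^{+1},v^{-1}\}$ for each vertex $v$. For each edge $uv$ and each sign $s$, add the arcs $u^s\to v^s$ and $v^s\to u^s$. There are $\nu=4|E|$ arcs. Give them weight $\varepsilon$, the largest power of $2$ not exceeding $1/(4\nu^3)$.

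Any set of these arcs can be balanced by coin arcs in at most one way. A single arc cannot be balanced. Two arcs can be balanced only if they traverse one edge $uv$ in opposite directions. The two such pairs with equal signs are always balanced. The pair $u^s\to v^s$, $v^{-s}\to u^{-s}$ can be balanced iff $\sigma_u=s$ and $\sigma_v=-s$. Thus
$$Z_\sigma=1+\varepsilon^2\big(2|E|+\mathrm{cut}(\sigma)\big)+\rho_\sigma,\qquad 0\le\rho_\sigma\le\sum_{j\ge3}(\nu\varepsilon)^j\le\varepsilon^2/2.$$

Put $J:=1+\varepsilon^2(2|E|+K)\le2$. By Lemma 6, $\mu\ge\Pi J$ for positive instances, and $\mu\le\Pi(J-\varepsilon^2/2)$ for negative ones. The ratio of these bounds is at least $1+\varepsilon^2/4\ge2^{\varepsilon^2/4}$.

Taking $c$ disjoint copies of the network raises $\mu$ to the power $c$. After Lemma 11, there are $n\le cp$ blocks, where $p$ is polynomially bounded and independent of $c$. Choose a polynomially bounded $c$ with $c^\delta>8p/\varepsilon^2$. The ratio then exceeds $\big(2^{n^{1-\delta}}\big)^2$, so the approximation would decide MAX-CUT. ∎

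### A.9 One Partially Observed Attribute (Theorem 3(d))

Complete tuples add a fixed vector to every class-vector. Two incomplete tuples are either equal, and have the same block, or differ on an observed attribute, and have disjoint blocks. So each group of equal blocks can be optimized separately.

For $s$ equal blocks with probabilities $p_j$, the vector $\mathbf k$ has probability $s!\prod_j\prod_{h\le k_j}(p_j/h)$. Since $p_j/h$ decreases with $h$, a maximum is obtained by choosing the $s$ largest of the numbers $p_j/h$ with $h\le s$. This gives an MP-class and its probability in polynomial time. ∎

## B Appendix: Proof of Theorem 4

### B.1 The Structure of the MC-Worlds

The *exchange graph* of a world $W$ has the tuples and the blocks as nodes. It has an arc from each block to each of its tuples, and an arc into each block from the tuple that $W$ selects there. It has $O(\|D^p\|)$ arcs.

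Given a simple path from $t_j$ to $t_{j'}\neq t_j$, we can *shift* $W$ by letting each block on the path select the tuple that follows it. This decreases $k_j$ and increases $k_{j'}$ by one, and changes no other multiplicity.

**Lemma 12.** One can compute in polynomial time an MC-world, subsets $B_i'\subseteq B_i$, and vectors $\mathbf l,\mathbf u\in\{0,\dots,n\}^m$ with the following property. A world is an MC-world iff it selects from $B'_i$ in every block $B_i$, and its vector satisfies $\mathbf l\le\mathbf k\le\mathbf u$.

**Proof:** Put $\delta_j(n+1):=\delta_j(n)$, and start with any world. Shift it as long as some $t_{j'}$ is reachable from some $t_j$ with $k_j\ge1$ and $\delta_{j'}(k_{j'}+1)<\delta_j(k_j)$. By convexity, $j'\ne j$.

Up to a constant, the distance is the sum of the $n$ numbers $\delta_j(h)$ with $h\le k_j$. A shift replaces one of them by a smaller one. There are at most $mn$ possible values, so the process stops after at most $mn^2$ shifts. Let $W^*$ be the final world, and $\mathbf k^*$ its vector.

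Let $\pi_j$ be the minimum of $\delta_{j'}(k^*_{j'}+1)$ over all $t_{j'}$ reachable from $t_j$, including $t_j$ itself. Every tuple of a block is reachable from the selected one. So $W^*$ selects in each block a tuple with minimum $\pi$.

We also have $\pi_j\le\delta_j(k_j^*+1)$. If $k^*_j\ge1$, the stopping condition gives $\delta_j(k_j^*)\le\pi_j$. By convexity, $k_j^*$ minimizes $d_j(k)-\pi_jk$.

For any world that selects $t_{j(i)}$ in $B_i$ and has vector $\mathbf k$,
$$d(C_{\mathbf k})=\sum_j\big(d_j(k_j)-\pi_jk_j\big)+\sum_i\pi_{j(i)}.$$
The world $W^*$ minimizes every summand. So it is an MC-world, and the MC-worlds are exactly those that minimize every summand.

Let $B_i'$ consist of the tuples of $B_i$ with minimum $\pi$. Let $[l_j,u_j]$ be the interval of minimizers of $d_j(k)-\pi_jk$. Both are found by comparing marginal costs. ∎

From now on, worlds and exchange graphs refer to the blocks $B_i'$. The MC-classes are then the classes in the *box* $[\mathbf l,\mathbf u]$.

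### B.2 Enumeration with Linear Delay (Theorem 4(a))

Let $W$ be a world whose vector $\mathbf k$ lies in some box $[\mathbf l,\mathbf u]$. A *move* is a simple path in its exchange graph from a tuple $t_j$ with $k_j>l_j$ to a different tuple $t_{j'}$ with $k_{j'}<u_{j'}$.

**Existence of Moves.** The box contains another class iff there is a move. Shifting along a move gives such a class. Conversely, let $W'$ have a vector $\mathbf k'\ne\mathbf k$ in the box. For each block, draw an arc from its tuple in $W$ to its tuple in $W'$. At $t_j$, out-degree minus in-degree is $k_j-k_j'$. So some path leads from a tuple with $k_j>k'_j$ to one with $k_{j'}<k'_{j'}$. This yields a move.

**Finding a Move.** Search simultaneously from all tuples with $k_j>l_j$, propagating the names of these sources. Each node accepts at most two different names, and keeps a predecessor pointer for each. A node that ends with fewer than two names has the names of all sources that reach it. So a move exists iff some tuple with $k_{j'}<u_{j'}$ receives a name other than its own. Each arc is traversed at most twice, and the pointers give the path.

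**Algorithm.** We keep a stack of triples, each consisting of a box, a world in it, and a move. First, output the class of $W^*$, and push the initial box if it has a move.

Then repeatedly pop a triple, with world $W$, vector $\mathbf k$, and a move starting at $t_j$. Shift $W$ to $W'$, and output the class of $W'$. Split the box in two. The part where the $j$-th coordinate is at least $k_j$ contains $W$, and the other part contains $W'$. Push each part that has a move from its world.

The boxes on the stack are disjoint and cover all MC-classes not yet output. Each contains exactly one class already output, that of its world. So every MC-class is output exactly once.

Each iteration produces one output in time $O(\|D^p\|)$. Splitting strictly decreases $\sum_j(u_j-l_j)$, so the stack has size $O(mn)$. ∎

### B.3 Approximate Counting (Theorem 4(b))

We use two results.

1. There is an FPRAS for the number of common bases of two matroids of equal rank, given by independence oracles [17, 6].
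2. There is an FPRAS for the number of common integer bases of two polymatroids of equal total rank, given by rank oracles [18]; see also [6, App. C.9].

An integer base of a polymatroid $\rho$ on $T$ is a vector $\mathbf k\in\mathbb N^m$ with $\mathbf k(T)=\rho(T)$ and $\mathbf k(I)\le\rho(I)$ for all $I\subseteq T$. Here $\mathbf k(I)$ is the sum of the coordinates in $I$.

**#MCC.** Consider the polymatroids
$$\rho_1(I):=|\{i:B_i'\cap I\ne\emptyset\}|,\qquad \rho_2(I):=\mathbf l(I)+\min\{(\mathbf u-\mathbf l)(I),\ n-\mathbf l(T)\}.$$
Both have total rank $n$. By Hall's theorem, the integer bases of $\rho_1$ are the class-vectors. Those of $\rho_2$ are the vectors in $[\mathbf l,\mathbf u]$ with sum $n$. By Lemma 12, the common bases are the vectors of the MC-classes.

**#MCW.** Take the ground set $\{(i,j):t_j\in B_i'\}$. The first matroid allows at most one element for each $i$. In the second, a set with $x_j$ elements of the form $(i,j)$ is independent iff $x_j\le u_j$ for all $j$, and $\sum_j\max(x_j,l_j)\le n$.

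This is a generalized partition matroid. Since $W^*$ is independent, its bases are the $n$-element sets with $\mathbf l\le\mathbf x\le\mathbf u$. By Lemma 12, the common bases are the MC-worlds.

**#Class and #MCClass.** Given $\mathbf k$, test by bipartite matching whether its class is non-empty. If so, use the same two matroids with the original blocks and $\mathbf l=\mathbf u=\mathbf k$. For **#MCClass**, take $\mathbf k=\mathbf k^*$. ∎
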